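# Certifying Nonexpansive and Monotone Maps with Jacobian Penalties: Exponentially Many Queries Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs for plug-and-play methods require a learned map to be nonexpansive or monotone. In practice these properties are often imposed by penalizing the Jacobian at randomly drawn points. We study how many points must be inspected before one can conclude that the map is within distance $\varepsilon$, in the Gaussian $L^2$ norm, of a map that has the property. Let $F:\mathbb R^n\to\mathbb R^m$ be $L$-Lipschitz and let $d=\min\{n,m\}$. Using Brenier maps, we show that $(2Ld/\varepsilon)^{O(d)}$ random Jacobian evaluations suffice. We then prove that for a suitable inverse polynomial $\varepsilon$ every algorithm needs $e^{\Omega(d)}$ queries, even if it is adaptive, has two-sided error and receives all local information about $F$ at each query point. The sampled Jacobian check is therefore optimal up to a logarithmic factor in the exponent. A lower bound $\exp(d^{\Omega(1)})$ persists up to $\varepsilon=d^{1/2-a}$ for every fixed $a>0$. In particular, neither property can be tested with polynomially many queries, and there are smooth maps with exponentially small expected penalty whose distance from the constraint is at least inverse polynomial.

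**Keywords:** Jacobian regularization • nonexpansive maps • monotone operators • property testing.

## 1 Introduction

Many guarantees in machine learning hold only if a trained network obeys a global constraint. Plug-and-play methods insert a learned denoiser into an iterative solver [1], and their convergence proofs ask that the denoiser, or a simple transform of it, be nonexpansive [2, 3]. Splitting methods with learned operators ask for monotonicity [4]. The critic of a Wasserstein GAN has to be $1$-Lipschitz [5].

There are three common ways to meet such a requirement. The first builds it into the architecture, for instance by normalizing every layer [6, 7]. This gives a guarantee but restricts the choice of network. The second verifies the constraint from the weights after training. Here the obstacle is that computing the Lipschitz constant of a network is NP-hard [8].

The third leaves the architecture free and adds a penalty to the loss. Both nonexpansiveness and monotonicity are equivalent to a pointwise condition on the Jacobian, and the penalty measures violations of this condition at sampled points. This approach is used for scalar critics in [5, 9], for denoisers in [3, 10] and for monotone operators in [4]. Sampling stands in for a check on all of $\mathbb R^n$, which is intractable [4, Section 3.2]. This leaves open what the sampled check certifies.

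It cannot certify the constraint exactly, since a narrow spike escapes every sample. But a spike can be removed at negligible cost. The meaningful question is whether a map that passes the check is *close* to a map that satisfies the constraint everywhere. More generally, one may ask whether any procedure that evaluates the map at polynomially many points can give this assurance. We study these questions for the standard Gaussian measure, which is the input distribution of a denoiser around a single clean signal. To our knowledge, neither a polynomial procedure nor a superpolynomial lower bound was known.

We answer both questions. For maps from $\mathbb R^n$ to $\mathbb R^m$ the relevant parameter is $d=\min\{n,m\}$. Theorem 1 shows that a small expected penalty does imply closeness, with a threshold that does not depend on the larger dimension. For scalar critics, the resulting number of samples does not depend on the dimension at all. The proof groups the violating pairs of points by their images and rearranges each group by a Brenier map. The rearranged segments cannot crowd into the small set on which the Jacobian is too large.

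Our main result, Theorem 2, shows that the exponential dependence on $d$ cannot be avoided by any algorithm. Two difficulties have to be overcome. First, the violations must involve a constant fraction of the Gaussian mass while being invisible near almost all of it. We achieve this with a monotone vector field that is rigid along the rulings of hyperboloids. These lines join typical points through an atypical region. Second, an adaptive algorithm could simply follow such a line. We therefore take products and intersect them with random slabs. This gives a typical point exponentially many possible partners at almost the same distance, and the violations are hidden among them.

Several earlier works are related to ours.

- Testing of the Lipschitz property was initiated by Jha and Raskhodnikova [11]. For real-valued functions on hypergrids there are testers with polynomial dependence on the dimension, in Hamming distance [12] and in $L^p$ distance [13].
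- For coordinatewise monotonicity of scalar Lipschitz functions, Ferreira Pinto [14] bounds the distance to the property by the expected violation of the derivative condition and obtains an efficient tester. Our lower bound rules out the analogous polynomial bound for monotone operators.
- Query lower bounds in Gaussian space are proved in [15] for convexity of sets.
- On the learning side, [16] develops a theory for learning firmly nonexpansive operators, and [17] identifies the transport problem that the scalar gradient penalty solves.

Some of our tools are borrowed. The passage from matchings of violating pairs to vertex covers is standard in property testing [18], as are birthday arguments for lower bounds. The estimate for interpolated densities rests on McCann's work [19]. The extension of approximately nonexpansive maps is a classical consequence of Kirszbraun's theorem (compare [20]). Our use of random slabs follows the first moment argument for random codes. Sets on which a vector-valued nonexpansive map is isometric are studied by Klartag [21] and Ciosmak [22].

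Section 2 introduces the penalties and the query model. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 discusses what remains open.

## 2 Notation and background on Jacobian penalties

### 2.1 General notation

We write $|\cdot|$ for the Euclidean norm and for cardinality, $\|\cdot\|$ for the spectral norm, and $a_+=\max\{a,0\}$. The standard Gaussian measure on $\mathbb R^n$ is $\gamma_n$, or $\gamma$ when the dimension is clear, and $\|F\|_\gamma=(\int|F|^2d\gamma)^{1/2}$. The Jacobian $\nabla F$ of a Lipschitz map exists almost everywhere. We identify $\mathbb C^r$ with $\mathbb R^{2r}$, and $\langle\cdot,\cdot\rangle$ always denotes the real inner product.

Besides Hoeffding's inequality, we use three classical results.

* **Kirszbraun's theorem** [23]. A $1$-Lipschitz map from a subset of a Hilbert space into a Hilbert space has a $1$-Lipschitz extension to the whole space.
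* **The Gaussian Poincaré inequality.** Every Lipschitz $f:\mathbb R^n\to\mathbb R$ satisfies $\operatorname{Var}_\gamma f\le\int|\nabla f|^2d\gamma$.
* **Brenier maps and their interpolation** [24, 19]. Let $\mu_0,\mu_1$ be compactly supported probability measures with densities $p_0,p_1$. There is a convex $\psi$ such that $S=\nabla\psi$ pushes $\mu_0$ to $\mu_1$ and $\int|S(x)-x|^2d\mu_0=W_2(\mu_0,\mu_1)^2$, where $W_2$ is the quadratic Wasserstein distance. For each $t\in[0,1]$, the map $S_t=(1-t)\mathrm{Id}+tS$ pushes $\mu_0$ to a measure $\mu_t$ with a density $p_t$, and
$$p_t(S_t(x))\det\big((1-t)\mathrm{Id}+t\operatorname{Hess}\psi(x)\big)=p_0(x)\quad\text{for $\mu_0$-a.e. }x.\tag{1}$$

### 2.2 Constraints and penalties

Let $\mathcal N$ be the class of nonexpansive, that is $1$-Lipschitz, maps from $\mathbb R^n$ to $\mathbb R^m$. For $m=n$, let $\mathcal M$ be the class of monotone maps. These are the Borel maps with $\langle F(x)-F(x'),x-x'\rangle\ge0$ for all $x,x'$. Throughout, $\mathcal C$ denotes one of these two classes, $d=\min\{n,m\}$, and
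$$\operatorname{dist}(F,\mathcal C)=\inf_{G\in\mathcal C}\|F-G\|_\gamma .$$
The expected Jacobian penalties of a Lipschitz map are
$$P_{\mathcal N}(F)=\int(\|\nabla F\|-1)_+\,d\gamma,\qquad P_{\mathcal M}(F)=\int\Big(-\lambda_{\min}\Big(\frac{\nabla F+\nabla F^\top}2\Big)\Big)_+d\gamma .$$

### 2.3 Testing framework

A *query* at $x$ returns the germ of $F$ at $x$, that is, all information determined by the restriction of $F$ to arbitrarily small neighborhoods of $x$. This includes $F(x)$ and all derivatives that exist at $x$.

A *tester* is a randomized, possibly adaptive algorithm with query access to a map $F$ that is promised to be $L$-Lipschitz. It must accept with probability at least $2/3$ if $F\in\mathcal C$, and reject with probability at least $2/3$ if $\operatorname{dist}(F,\mathcal C)>\varepsilon$. We denote by $Q_{\mathcal C}(n,m,L,\varepsilon)$ the least worst-case number of queries of a tester.

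The *Jacobian test* draws independent points from $\gamma$ and rejects if the integrand of $P_{\mathcal C}$ is positive at one of them. It never rejects a member of $\mathcal C$.

**Remark 1.** Constant maps belong to both classes. Hence the Poincaré inequality gives $\operatorname{dist}(F,\mathcal C)\le L\sqrt d$ for every $L$-Lipschitz $F$, and the problem is trivial for $\varepsilon\ge L\sqrt d$.

## 3 Theory of the Jacobian penalty

In this section we bound the distance to each class in terms of its penalty. We start with an auxiliary estimate for pairs of measures.

### 3.1 A transport estimate

**Lemma 2.** *Let $F$ be $L$-Lipschitz, let $s>0$, and let $\mu_0,\mu_1$ be compactly supported probability measures with $\mu_0,\mu_1\le\gamma/s$. Then*
$$\Big|\int F\,d\mu_1-\int F\,d\mu_0\Big|\le W_2(\mu_0,\mu_1)\Big(1+\sqrt{LP_{\mathcal N}(F)/s}\Big).$$

*Proof.* A positive semidefinite matrix $B$ satisfies $\det((1-t)\mathrm{Id}+tB)\ge(\det B)^t$. By (1), it follows that $p_t(S_t(x))\le p_0(x)^{1-t}p_1(S(x))^t$ for $\mu_0$-a.e. $x$. Since the Gaussian density is log-concave, we obtain $\mu_t\le\gamma/s$.

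Put $f=(\|\nabla F\|-1)_+\le L$. Each $\mu_t$ is absolutely continuous, so for $\mu_0$-a.e. $x$ the map $F$ is differentiable at $S_t(x)$ for a.e. $t$. For such $x$,
$$|F(S(x))-F(x)|\le|S(x)-x|\int_0^1\big(1+f(S_t(x))\big)\,dt .$$
Integrate with respect to $\mu_0$, apply the Cauchy–Schwarz inequality, and use $\int f^2d\mu_t\le LP_{\mathcal N}(F)/s$. ∎

### 3.2 The distance to the nonexpansive maps

**Proposition 3.** *There is an absolute constant $C$ with the following property. Let $L\ge1$, let $\varepsilon\in(0,1]$, and let $F:\mathbb R^n\to\mathbb R^m$ be $L$-Lipschitz. If $P_{\mathcal N}(F)\le(\varepsilon/(2Ld))^{Cd}$, then $\operatorname{dist}(F,\mathcal N)\le\varepsilon$.*

*Proof.* Set
$$p=\frac{\varepsilon^2}{100L^2},\qquad R=L\sqrt{d/p},\qquad\eta=\frac{\varepsilon^2}{56R},\qquad N=(3R/\eta)^d.$$

*Step 1: a net for the range.* We claim that there is a bounded Borel set $\Omega$ with $\gamma(\Omega)\ge1-2p$ such that $F(\Omega)$ lies in a ball of radius $R$ and has an $\eta$-net of at most $N$ points in that ball.

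If $n\le m$, let $\Omega$ be the centered ball of radius $\sqrt{n/p}$ and take the image of an $(\eta/L)$-net of $\Omega$. If $m<n$, the Poincaré and Markov inequalities show that $\{|F-\int F\,d\gamma|\le R\}$ has measure at least $1-p$. Intersect this set with a large ball and take a net in $\mathbb R^m$.

*Step 2: removing the violating pairs.* Up to a null set, partition $\Omega$ into finitely many Borel pieces $\Omega_i$ of positive measure and diameter at most $\eta$, such that $F(\Omega_i)$ is within distance $\eta$ of a net point $b_i$. Call $\{i,j\}$ an edge if
$$|b_i-b_j|>\inf\{|x-x'|:x\in\Omega_i,\ x'\in\Omega_j\}+5\eta .$$
Choose edge weights $w_{ij}\ge0$ of maximal total weight subject to $\sum_jw_{ij}\le\gamma(\Omega_i)$ for all $i$. Call $i$ saturated if equality holds. By maximality, every edge has a saturated endpoint.

Fix distinct net points $b,b'$, and let $s$ be the total weight of the edges with $b_i=b$ and $b_j=b'$. If $s>0$, define, with sums over these edges,
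$$\mu_0=\frac1s\sum w_{ij}\,\gamma(\cdot\mid\Omega_i),\qquad\mu_1=\frac1s\sum w_{ij}\,\gamma(\cdot\mid\Omega_j).$$
Both measures are at most $\gamma/s$. Coupling them edge by edge gives $W_2(\mu_0,\mu_1)\le|b-b'|-3\eta\le2R$. On the other hand, the means of $F$ under $\mu_0$ and $\mu_1$ differ by at least $|b-b'|-2\eta$. Lemma 2 therefore yields
$$\eta\le2R\sqrt{LP_{\mathcal N}(F)/s}.$$

Summing the resulting bound on $s$ over all pairs of net points shows that the saturated pieces have total measure at most $4N^2R^2LP_{\mathcal N}(F)/\eta^2$. The numbers $1/p$, $R$ and $1/\eta$ are bounded by fixed powers of $2Ld/\varepsilon$, so this measure is at most $p$ when $C$ is large enough.

Let $E$ be the union of the unsaturated pieces. Then $\gamma(E)\ge1-3p$, and $|F(x)-F(x')|\le|x-x'|+7\eta$ on $E$. Since also $|F(x)-F(x')|\le2R$, we get
$$|F(x)-F(x')|^2\le|x-x'|^2+28\eta R=|x-x'|^2+\varepsilon^2/2\qquad(x,x'\in E).\tag{2}$$

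*Step 3: extension.* Let $(e_x)_{x\in E}$ be the standard orthonormal basis of $\ell^2(E)$. By (2), the map $(x,\frac\varepsilon2e_x)\mapsto F(x)$ is nonexpansive on a subset of $\mathbb R^n\oplus\ell^2(E)$. Extend it by Kirszbraun's theorem, and let $G(x)$ be the value of the extension at $(x,0)$. Then $G\in\mathcal N$ and $|F-G|\le\varepsilon/2$ on $E$.

The function $f=(|F-G|-\varepsilon/2)_+$ is $2L$-Lipschitz and vanishes on $E$, so its gradient vanishes a.e. on $E$. Moreover,
$$\Big(\int f\,d\gamma\Big)^2\le3p\,\|f\|_\gamma^2\le\tfrac12\|f\|_\gamma^2.$$
The Poincaré inequality now gives $\|f\|_\gamma^2\le2\operatorname{Var}_\gamma f\le24L^2p\le\varepsilon^2/4$. Hence $\|F-G\|_\gamma\le\varepsilon$. ∎

### 3.3 The distance to the monotone maps

**Proposition 4.** *For $m=n$, Proposition 3 also holds with $\mathcal M$ in place of $\mathcal N$, after enlarging $C$.*

*Proof.* We may assume $F(0)=0$. Put
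$$t=\frac{\varepsilon}{2L^2\sqrt n},\qquad G=\frac{\mathrm{Id}-tF}{\sqrt{1+t^2L^2}}.$$
The map $G$ is $2$-Lipschitz. If $f$ denotes the integrand of $P_{\mathcal M}(F)$, then $\|\mathrm{Id}-t\nabla F\|^2\le1+2tf+t^2L^2$. It follows that $\|\nabla G\|\le1+tf$, and so $P_{\mathcal N}(G)\le P_{\mathcal M}(F)$.

For large $C$, Proposition 3 provides $\tilde G\in\mathcal N$ with $\|G-\tilde G\|_\gamma\le t\varepsilon/2$. We also have
$$\|G-(\mathrm{Id}-tF)\|_\gamma\le t^2L^2\sqrt n=t\varepsilon/2.$$
Thus the monotone map $(\mathrm{Id}-\tilde G)/t$ is within distance $\varepsilon$ of $F$. ∎

### 3.4 Soundness of the Jacobian test

Both penalties have integrands bounded by $L$. The Jacobian test with $\lceil2L/\delta\rceil$ points therefore rejects every map of penalty at least $\delta$ with probability at least $1-e^{-2}>2/3$. Together with Propositions 3 and 4, this proves our first theorem.

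**Theorem 1.** *There is an absolute constant $C$ such that, for $\mathcal C\in\{\mathcal N,\mathcal M\}$, $L\ge1$ and $\varepsilon\in(0,1]$,*
$$Q_{\mathcal C}(n,m,L,\varepsilon)\le(2Ld/\varepsilon)^{Cd}.$$
*The bound is achieved by the Jacobian test, which is nonadaptive and has one-sided error.*

## 4 Hiding violations from adaptive queries

We now construct maps that are far from the constraint but cannot be told apart from maps that satisfy it. The construction depends on a large integer $k$. Asymptotic notation refers to $k\to\infty$ and hides only absolute constants.

An absolute constant $r\in\mathbb N$ is fixed in Section 4.2. We put $n_0=(2r+1)k$ and $R=2\sqrt{n_0}$, and write points of $\mathbb R^{n_0}$ as $z=(x,y)$ with $x\in\mathbb R^k$ and $y\in(\mathbb C^r)^k$. When two points $z,z'$ are given, primes mark quantities evaluated at $z'$, and $\Delta f=f(z)-f(z')$.

### 4.1 Twisted coordinates

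For $j=1,\dots,k$ define
$$t_j=\max\{-1,\min\{1,x_j\}\},\qquad u_j=x_j-t_j,\qquad v_j=\frac{y_j}{1+\mathrm it_j/2}.$$
Fixing $v_j$ and varying $x_j\in(-1,1)$ traces a straight segment on which $|y_j|^2=(1+x_j^2/4)|v_j|^2$. Under $\gamma$, the quantity $|y_j|^2$ concentrates around $2r$. So for typical points, $v_j$ nearly determines $|x_j|$ but does not determine the sign of $x_j$. The next identity supplies a monotone field that is rigid along these segments.

**Lemma 5.** *For $t,t'\in\mathbb R$ and $v,v'\in\mathbb C^r$,*
$$\tfrac14\big(t|v|^2-t'|v'|^2\big)(t-t')+\Big\langle(1-\tfrac{\mathrm it}2)v-(1-\tfrac{\mathrm it'}2)v',\ (1+\tfrac{\mathrm it}2)v-(1+\tfrac{\mathrm it'}2)v'\Big\rangle=\Big(1-\frac{tt'}4\Big)|v-v'|^2.$$

*Proof.* Put $a=v-v'$ and $b=(tv-t'v')/2$. The inner product equals $\langle a-\mathrm ib,a+\mathrm ib\rangle=|a|^2-|b|^2$. Expanding the first term shows that it equals $|b|^2-tt'|a|^2/4$. ∎

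The $j$-th *flip* replaces $(x_j,y_j)$ by $(-x_j,(1-\mathrm ix_j/2)v_j)$ if $|x_j|<1$, and does nothing otherwise. The flips are commuting involutions that preserve all $u_j$ and $v_j$. They also preserve $\gamma$, because for fixed $x_j$ they multiply $y_j$ by a complex number of modulus one.

Let $\mathcal O(z)$ be the orbit of $z$ under the group generated by the flips, and let $J(z)=\{j:|x_j|<1\}$. If no $x_j$ vanishes, then $|\mathcal O(z)|=2^{|J(z)|}$. By invariance, every Borel function $f\ge0$ satisfies
$$\int f\,d\gamma=\int\frac1{|\mathcal O(z)|}\sum_{z'\in\mathcal O(z)}f(z')\,d\gamma(z).\tag{3}$$

### 4.2 Cells, clusters and fibers

Let $A$ be a matrix with $k$ columns and let $w>0$. Partition $\mathbb R$ into the interval $(-1,1)$ and, outside it, the intervals between consecutive points of $r^{-1}\mathbb Z$. The endpoints will play no role. We say that $z$ and $z'$ lie in the same *cell* if:

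* for every $j$, the numbers $x_j$ and $x_j'$ lie in the same interval;
* $\lfloor|v_j|\rfloor=\lfloor|v_j'|\rfloor$ for every $j$;
* $\lfloor Ax/w\rfloor=\lfloor Ax'/w\rfloor$, where the floor is taken coordinatewise.

A *fiber* of a set $T$ is a nonempty intersection of $T$ with one orbit and one cell.

**Proposition 6.** *There are absolute constants $r\in\mathbb N$ and $\beta,\sigma,w>0$ such that the following holds for all large $k$, with $D=\sigma\sqrt{2k}$ and $\mu=k^{-2}$. There are a matrix $A$ with $\|A\|\le3$ and a Borel set $T\subseteq\{|z|\le R\}$ with $\gamma(T)\ge3/4$ that have these properties.*

1. *On $T$, every $x_j$ has distance at least $\mu$ from $r^{-1}\mathbb Z$, every $|v_j|$ has distance at least $\mu$ from $\mathbb Z$, and every coordinate of $Ax$ has distance at least $\mu$ from $w\mathbb Z$.*
2. *The set $T$ is partitioned into $N\le e^{O(k)}$ Borel sets $T_1,\dots,T_N$, called clusters, each contained in a cell. Two points of $T$ in the same cell satisfy $|\Delta x|\le1.02D$. If they lie in different clusters, they also satisfy $|\Delta x|\ge0.98D$.*
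3. *Every fiber $\Phi$ of $T$ and every cluster $T_a$ satisfy $|\Phi\cap T_a|\le e^{-\beta k}|\Phi|$.*

*Proof.* *Step 1: constants.* For a standard normal variable $X$, put
$$h=\mathbb P(|X|<1)\log2,\qquad\sigma^2=\mathbb E\big[X^2\mathbf 1_{|X|<1}\big],\qquad\beta=10^{-5}\sigma^4.$$
Choose $\delta\in(0,\sigma/4)$ so small that $2^{\sqrt\delta k}\sum_{s\le\delta k}\binom ks\le e^{\beta k}$ for all $k$. Next choose $\alpha\in(0,1)$ with $(15/\delta)^\alpha\le e^{\beta/2}$, and set
$$\ell=\lceil\alpha k\rceil,\qquad w=e^{-(h-3\beta)/\alpha}<1.$$
Finally, choose $r$ so large that
$$\kappa:=7r^{-1/4}\le\min\{\delta,\ \sigma/100,\ w\sqrt\alpha/3\}.$$
We will use that a ball of radius $a\sqrt\ell$ in $\mathbb R^\ell$ has volume at most $(5a)^\ell$.

*Step 2: typical orbits.* With probability $1-o(1)$, a point $z\sim\gamma$ has no vanishing $x_j$ and satisfies
$$\begin{gathered}\big||J(z)|\log2-hk\big|\le k^{2/3},\qquad\Big|2\sum_{j\in J(z)}x_j^2-D^2\Big|\le k^{2/3},\qquad|z|\le R,\\ \big|\{j:|x_j|\le\sqrt\delta\}\big|\le\sqrt\delta\,k,\qquad\sum_j\Big(\frac{|y_j|}{\sqrt{2r}}-1\Big)^2\le\frac{2k}r.\end{gathered}\tag{4}$$
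All five statements follow from Chebyshev's inequality. For the last one, note that each summand has mean at most $\mathbb E(|y_j|^2/(2r)-1)^2=1/r$.

Fix such a point $z$. For $z'$ uniform in $\mathcal O(z)$, the quantity $|\Delta x|^2$ is a sum of at most $k$ independent terms in $[0,4]$, and its mean is $2\sum_{j\in J(z)}x_j^2$. By Hoeffding's inequality, it deviates from its mean by more than $D^2/100$ with probability at most $2e^{-5\beta k}$. Hence, for large $k$,
$$\Big|\Big\{z'\in\mathcal O(z):\big||\Delta x|-D\big|>D/100\Big\}\Big|\le e^{(h-4\beta)k}.\tag{5}$$

If $z'\in\mathcal O(z)$ and $|\Delta x|\le2\delta\sqrt k$, then at most $\delta k$ of the flipped indices have $|x_j|>\sqrt\delta$. By (4) and the choice of $\delta$,
$$\big|\{z'\in\mathcal O(z):|\Delta x|\le2\delta\sqrt k\}\big|\le e^{\beta k}.\tag{6}$$

*Step 3: the matrix.* Let $A\in\mathbb R^{\ell\times k}$ have independent $N(0,1/k)$ entries, independent of $z$. Then $\|A\|\le3$ and $|Ax|\le2\sqrt\ell$ with probability $1-o(1)$.

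For a fixed vector $\xi$ with $|\xi|\ge\delta\sqrt k$, the density of $A\xi$ is at most $\delta^{-\ell}$. Therefore
$$\mathbb P\big(|A\xi|\le2w\sqrt\ell\big)\le(10w/\delta)^\ell=O\big(e^{-(h-7\beta/2)k}\big).$$
By (5) and a union bound, with probability $1-o(1)$ all $z'\in\mathcal O(z)$ satisfy
$$|A\Delta x|\le2w\sqrt\ell\quad\Longrightarrow\quad|\Delta x|\le\delta\sqrt k\ \text{ or }\ \big||\Delta x|-D\big|\le D/100.\tag{7}$$

The variables $x_j$ have bounded unimodal densities. The same holds for $|v_j|$ and for the coordinates of $Ax$, conditionally on any $x$ with $|x|^2\ge k/2$. Such a variable is within distance $\mu$ of a fixed one-dimensional lattice with probability $O(\mu)$. Since $|x|^2\ge k/2$ with probability $1-o(1)$ and $k\mu\to0$, the conditions in property 1 hold with probability $1-o(1)$.

For given $A$, let $T^0$ be the set of points that satisfy (4), (7), $|Ax|\le2\sqrt\ell$ and the conditions in property 1. By Fubini's theorem we can fix $A$ with $\|A\|\le3$ and $\gamma(T^0)=1-o(1)$.

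*Step 4: clusters.* Let $z,z'\in T^0$ lie in the same cell, so that $J(z)=J(z')$. Put $\chi(t)=(1+t^2/4)^{-1/2}$. We have $|v_j|=\chi(t_j)|y_j|$ and $\big||v_j|-|v_j'|\big|\le1$. The last condition in (4) then gives
$$\Big(\sum_j\big(\chi(t_j)-\chi(t_j')\big)^2\Big)^{1/2}\le2\sqrt{2k/r}+\sqrt{k/(2r)}\le4\sqrt{k/r}.$$
For $t,t'\in[-1,1]$ we have
$$(|t|-|t'|)^2\le|t^2-t'^2|\le12\,|\chi(t)-\chi(t')|.$$
By the Cauchy–Schwarz inequality, $\sum_j(|t_j|-|t_j'|)^2\le48k/\sqrt r$.

Choose $z''\in\mathcal O(z)$ such that $x_j''$ and $x_j'$ have the same sign for all $j\in J(z)$. For $j\notin J(z)$ we have $|x_j''-x_j'|\le1/r$. Therefore $|x''-x'|\le\kappa\sqrt k$, and consequently
$$|A(x-x'')|\le w\sqrt\ell+3\kappa\sqrt k\le2w\sqrt\ell.$$
Applying (7) to $z$ and $z''$, we conclude that
$$|x-x'|\le2\delta\sqrt k\qquad\text{or}\qquad0.98D\le|x-x'|\le1.02D.\tag{8}$$
Since $4\delta\sqrt k<0.98D$, the first alternative defines an equivalence relation on the points of $T^0$ in each cell. Its classes are Borel sets, and we take them as the clusters.

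A cell that meets $T^0$ is specified by a vector of $O(k)$ integers with Euclidean norm $O(\sqrt k)$. A volume comparison shows that there are $e^{O(k)}$ such vectors. Within a cell, representatives of distinct clusters have $x$-components that are $0.98D$-separated in a ball of radius $R$. There are $e^{O(k)}$ of these as well. This proves property 2 for $T^0$.

*Step 5: fibers.* Along an orbit, only the part $\lfloor Ax/w\rfloor$ of the cell label can change. On $T^0$, this part takes at most $(15/w)^\ell=O(e^{(h-5\beta/2)k})$ values.

Obtain $T$ from $T^0$ by deleting all fibers with fewer than $e^{2\beta k}$ points. By (4), an orbit that meets $T^0$ has at least $e^{hk-k^{2/3}}$ points, so it loses only a fraction $o(1)$ of them. By (3), $\gamma(T)=1-o(1)$.

Restrict the clusters to $T$. By (6), a cluster meets a fiber in at most $e^{\beta k}$ points. This proves property 3. ∎

### 4.3 A map that is almost isometric on the fibers

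Let $A$ and $T$ be as in Proposition 6. The next result provides a nonexpansive map that leaves a definite amount of slack between any two clusters, and hardly more than that within a fiber.

**Proposition 7.** *For large $k$ there are a map $U:T\to\mathbb R^{n_0}$ and a number $\rho>0$ with $\rho^2\ge k^{-16}/3$ such that, for $z,z'\in T$, the slack $|\Delta z|^2-|\Delta U|^2$ is*

1. *always nonnegative;*
2. *at least $2\rho^2$ if $z$ and $z'$ lie in different clusters;*
3. *at most $2.5\rho^2$ if $z$ and $z'$ lie in the same fiber.*

*Proof.* Put $\omega=\mu^2/2$ and define $V=(V^x,V^y)$ on $T$ by
$$V^x=\Big(\tfrac14t_j|v_j|^2+R^2u_j\Big)_{j\le k}+A^\top\lfloor Ax/w\rfloor+\frac\omega{D^2}\,x,\qquad V^y=\Big((1-\mathrm it_j/2)v_j\Big)_{j\le k}.$$
By Lemma 5,
$$\langle\Delta V,\Delta z\rangle=\sum_jB_j+\big\langle\Delta\lfloor Ax/w\rfloor,A\Delta x\big\rangle+\frac\omega{D^2}|\Delta x|^2,\tag{9}$$
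where
$$B_j=\Big(1-\frac{t_jt_j'}4\Big)|\Delta v_j|^2+\tfrac14\Delta\big(t_j|v_j|^2\big)\,\Delta u_j+R^2\,\Delta u_j\,\Delta x_j .$$

Both $t_j$ and $u_j$ are nondecreasing in $x_j$. Hence $\Delta t_j\Delta u_j\ge0$ and $\Delta u_j\Delta x_j\ge(\Delta u_j)^2$. Write
$$\Delta(t_j|v_j|^2)=|v_j|^2\Delta t_j+t_j'\big(|v_j|^2-|v_j'|^2\big)$$
and use $|v_j|,|v_j'|\le R$. This gives
$$B_j\ge\tfrac34|\Delta v_j|^2-\tfrac R2|\Delta v_j||\Delta u_j|+R^2(\Delta u_j)^2\ge\tfrac12\big(|\Delta v_j|^2+(\Delta u_j)^2\big).$$
Each coordinate contributes a nonnegative amount to the second term of (9). So all terms of (9) are nonnegative, and we can distinguish three cases.

* Suppose $z$ and $z'$ lie in different cells. By property 1 of Proposition 6, either some $|\Delta v_j|$ or $|\Delta u_j|$ is at least $\mu$, or the second term of (9) is at least $\mu$. Hence $\langle\Delta V,\Delta z\rangle\ge\omega$.
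* Suppose they lie in different clusters of the same cell. Then the last term of (9) is at least $0.96\,\omega$.
* Suppose they lie in the same fiber. Then only the last term of (9) remains, and it is at most $1.05\,\omega$.

We next bound the Lipschitz constant of $V$ on $T$. We have $|\Delta v_j|\le|\Delta y_j|+\frac R2|\Delta x_j|$. Property 1 of Proposition 6 also gives
$$|\Delta\lfloor Ax/w\rfloor|\le(w^{-1}+\mu^{-1})|A\Delta x|.$$
It follows that $|\Delta V|\le O(k^2)|\Delta z|\le k^3|\Delta z|$ for large $k$.

Set $\tau=k^{-12}$ and
$$U(z)=\frac{z-\tau V(z)}{\sqrt{1+\tau^2k^6}}.$$
Then
$$|\Delta z|^2-|\Delta U|^2=\frac{2\tau\langle\Delta V,\Delta z\rangle+\tau^2\big(k^6|\Delta z|^2-|\Delta V|^2\big)}{1+\tau^2k^6}.$$
The second summand in the numerator lies between $0$ and $4R^2\tau^2k^6=o(\tau\omega)$. The slack is therefore nonnegative. For large $k$, it is at least $1.9\,\tau\omega$ between different clusters and at most $2.2\,\tau\omega$ within a fiber. The claims follow with $\rho^2=0.95\,\tau\omega$. ∎

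### 4.4 Two indistinguishable distributions

We now spend the slack on one random vector per cluster. Nearly orthogonal vectors will fit into it, whereas opposite vectors will not. Put $\nu=k^{-16}/75$, and call a pair $z,z'\in T$ *violating* for a map $F$ if
$$|\Delta F|^2\ge|\Delta z|^2+\nu.$$

**Proposition 8.** *There are $m_0=\Theta(k)$ and two finitely supported distributions $\mathcal D_{\rm yes},\mathcal D_{\rm no}$ on $2$-Lipschitz maps $\mathbb R^{n_0}\to\mathbb R^{m_0}$ with the following properties.*

1. *With probability $1-o(1)$, a map $F\sim\mathcal D_{\rm yes}$ is nonexpansive.*
2. *With probability $1-o(1)$, a map $F\sim\mathcal D_{\rm no}$ has the following property. Every Borel function $f:T\to[0,\infty]$ with $f(z)+f(z')\ge1$ on all violating pairs satisfies $\int_Tf\,d\gamma\ge1/4$.*
3. *For every algorithm with at most $e^{\beta k/5}$ queries, the acceptance probabilities under the two distributions differ by $o(1)$.*

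*Proof.* *Construction.* Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$. By Proposition 7, the map that sends $z\in T_a$ to $(U(z),\rho e_a)$ is nonexpansive. Extend it by Kirszbraun's theorem to a nonexpansive map $(U,\Lambda)$ on $\mathbb R^{n_0}$. After composing $\Lambda$ with a nearest point projection, we may assume that it takes values in the simplex $\{\lambda\ge0:\sum_a\lambda_a=\rho\}$.

Define
$$\lambda_a(z)=\big(\Lambda_a(z)-\rho/20\big)_+,\qquad I(z)=\{a:\Lambda_a(z)\ge\rho/20\}.$$
Then $(U,\lambda)$ is nonexpansive, and $\lambda=0.95\rho\,e_a$ on $T_a$. Moreover $|I(z)|\le20$, and every $\lambda_a$ with $a\notin I(z)$ vanishes in a neighborhood of $z$.

Let $\Sigma=\{\pm m_1^{-1/2}\}^{m_1}$, where $m_1$ is a sufficiently large constant multiple of $k$. For $g=(g_1,\dots,g_N)\in\Sigma^N$ put
$$G_g(z)=0.95\sum_a\lambda_a(z)g_a,\qquad F_g(z)=\tfrac14\big(\sqrt{15}\,z,\ U(z),\ G_g(z)\big).$$
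Thus $m_0=2n_0+m_1$. The vector $\Delta\lambda$ has at most $40$ nonzero entries, so $|\Delta G_g|^2\le40|\Delta\lambda|^2$. It follows that $|\Delta F_g|^2\le\frac{55}{16}|\Delta z|^2$, and every $F_g$ is $2$-Lipschitz.

Under $\mathcal D_{\rm yes}$, the vectors $g_a$ are independent and uniform in $\Sigma$. For $\mathcal D_{\rm no}$, let $M=\lceil e^{\beta k/2}\rceil$. Draw vectors $\bar g_1,\dots,\bar g_M\in\Sigma$, indices $\pi(a)\in\{1,\dots,M\}$ and signs $\xi_a\in\{\pm1\}$, all independent and uniform. Then set $g_a=\xi_a\bar g_{\pi(a)}$.

*Proof of 1.* Since $N\le e^{O(k)}$, Hoeffding's inequality and the choice of $m_1$ show that, with probability $1-o(1)$, we have $|\langle g_a,g_{a'}\rangle|\le1/400$ for all $a\ne a'$. On this event,
$$|\Delta G_g|^2\le0.95^2\,(1+39/400)\,|\Delta\lambda|^2\le|\Delta\lambda|^2,$$
so $F_g$ is nonexpansive.

*Proof of 2.* Let $z\in T_a$ and $z'\in T_{a'}$ lie in the same fiber, and suppose $g_a=-g_{a'}$. Then $|\Delta G_g|^2=4\cdot0.95^4\rho^2\ge3.25\rho^2$. By Proposition 7,
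$$|\Delta F_g|^2-|\Delta z|^2\ge\frac{(3.25-2.5)\rho^2}{16}\ge\nu,$$
so the pair is violating.

Fix a fiber $\Phi$. Form as many disjoint pairs as possible from points of $\Phi$ whose clusters have the same index $\pi$ and opposite signs. The number of unpaired points is $\sum_{p\le M}|S_p|$, where
$$S_p=\sum_{a:\,\pi(a)=p}\xi_a\,|\Phi\cap T_a|.$$
Property 3 of Proposition 6 gives
$$\mathbb ES_p^2=\frac1M\sum_a|\Phi\cap T_a|^2\le\frac{e^{-\beta k}|\Phi|^2}M .$$
Hence the unpaired fraction $\vartheta(\Phi)$ has expectation at most $\sqrt{Me^{-\beta k}}=o(1)$, uniformly in $\Phi$.

Write $\Phi(z)$ for the fiber of $z$. By Fubini's theorem and Markov's inequality, with probability $1-o(1)$,
$$\int_T\vartheta(\Phi(z))\,d\gamma(z)\le1/4.$$
Assume that this holds, and let $f$ be as in the statement. The average of $f$ over a fiber $\Phi$ is at least $(1-\vartheta(\Phi))/2$. Replacing $f$ by its fiber averages does not change the sum of $\mathbf 1_Tf$ over any orbit. By (3),
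$$\int_Tf\,d\gamma\ge\frac12\int_T\big(1-\vartheta(\Phi(z))\big)\,d\gamma(z)\ge\frac14 .$$

*Proof of 3.* Fix the internal randomness of an algorithm with $q$ queries. The objects $U$, $\lambda$ and $I$ are deterministic. The germ of $F_g$ at $z$ is therefore determined by the vectors $g_a$ with $a\in I(z)$, and we may reveal these vectors instead. In total, at most $20q$ vectors are revealed.

Under $\mathcal D_{\rm no}$, draw $\pi(a)$, $\xi_a$ and $\bar g_{\pi(a)}$ only when they are first needed. As long as the drawn indices $\pi(a)$ are distinct, each newly revealed vector is uniform and independent of the past, exactly as under $\mathcal D_{\rm yes}$. The two runs can thus be coupled to agree except with probability at most $(20q)^2/(2M)$. This is $o(1)$ for $q\le e^{\beta k/5}$. ∎

### 4.5 The distance to the two classes

To treat monotonicity, put $\theta=1/(2R)$ and associate with $F:\mathbb R^{n_0}\to\mathbb R^{m_0}$ the self-map of $\mathbb R^{n_0+m_0}$ given by
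$$H_F(z,\zeta)=\big(\theta^2z,\ \zeta-2\theta F(z)\big).$$
For $Z=(z,\zeta)$ and $Z'=(z',\zeta')$, we have
$$\langle\Delta H_F,\Delta Z\rangle=\theta^2\big(|\Delta z|^2-|\Delta F|^2\big)+|\Delta\zeta-\theta\Delta F|^2.\tag{10}$$
So $H_F$ is monotone whenever $F$ is nonexpansive. If $F$ is $2$-Lipschitz, then so is $H_F$. A query to $H_F$ can be answered with one query to $F$.

**Lemma 9.** *Let $F$ be $2$-Lipschitz and have property 2 of Proposition 8. Then $\operatorname{dist}(F,\mathcal N)$ and $\operatorname{dist}(H_F,\mathcal M)$ are both $\Omega(k^{-35/2})$.*

*Proof.* Let $G$ be nonexpansive and put $f=|F-G|$. A violating pair satisfies
$$f(z)+f(z')\ge|\Delta F|-|\Delta z|\ge\frac\nu{|\Delta F|+|\Delta z|}\ge\frac\nu{6R}.$$
Hence $\|F-G\|_\gamma\ge\int_Tf\,d\gamma\ge\nu/(24R)$.

Now let $H$ be monotone, and put $E=H_F-H$. For $z\in T$ let $s(z)=\theta(F(z)-F(0))$, so that $|s(z)|\le1$. Define
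$$f(z)=\int|E(z,\zeta+s(z))|\,d\gamma_{m_0}(\zeta).$$
Given a violating pair and any $\zeta$, take $Z=(z,\zeta+s(z))$ and $Z'=(z',\zeta+s(z'))$. By (10) and the monotonicity of $H$, we have $\langle\Delta E,\Delta Z\rangle\le-\theta^2\nu$. Since $|\Delta Z|\le4R$, it follows that
$$f(z)+f(z')\ge\frac{\theta^2\nu}{4R}.$$

The density of $N(s(z),\mathrm{Id})$ with respect to $\gamma_{m_0}$ has $L^2$ norm at most $\sqrt e$. Therefore $f(z)\le\sqrt e\,\|E(z,\cdot)\|_\gamma$, and
$$\|E\|_\gamma\ge e^{-1/2}\int_Tf\,d\gamma\ge\frac{\theta^2\nu}{16\sqrt e\,R}=\Omega(k^{-35/2}).\qquad∎$$

### 4.6 The query complexity

We combine Proposition 8 and Lemma 9 with a direct sum, which increases the distance.

**Theorem 2.** *There are absolute constants $c>0$ and $d_0$ such that, for $\mathcal C\in\{\mathcal N,\mathcal M\}$, $d\ge d_0$, $L\ge2$ and $0<\varepsilon\le c\sqrt d$,*
$$Q_{\mathcal C}(n,m,L,\varepsilon)\ge\frac1d\exp\Big(c\min\Big\{d,\ \big(\sqrt d/\varepsilon\big)^{1/20}\Big\}\Big).$$
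*In particular, $e^{\Omega(d)}$ queries are necessary for $\varepsilon\le d^{-20}$. For every fixed $a\in(0,1/2]$, $\exp(\Omega(d^{a/20}))$ queries are necessary for $\varepsilon=d^{1/2-a}$.*

*Proof.* Let
$$b=\min\big\{d,\ \lfloor(\sqrt d/\varepsilon)^{1/20}\rfloor\big\}.$$
By the choice of $c$ and $d_0$, we may assume that $b$ exceeds any given absolute constant. Let $k$ be the largest integer with $n_0+m_0\le b$, so that $k=\Theta(b)$.

Draw $F$ from one of the distributions in Proposition 8. Let $K=F$ if $\mathcal C=\mathcal N$, and let $K=H_F$ if $\mathcal C=\mathcal M$. With probability $1-o(1)$, the map $K$ belongs to $\mathcal C$ under $\mathcal D_{\rm yes}$. By Lemma 9, with probability $1-o(1)$ its distance from $\mathcal C$ exceeds $b^{-18}$ under $\mathcal D_{\rm no}$.

Put $t=\lfloor d/b\rfloor\ge d/(2b)$. Define $\hat K:\mathbb R^n\to\mathbb R^m$ by applying $K$ to $t$ disjoint blocks of input coordinates and writing the results into $t$ disjoint blocks of output coordinates. In the monotone case we use the same blocks for input and output. All other outputs are zero. The map $\hat K$ is $2$-Lipschitz, and it belongs to $\mathcal C$ whenever $K$ does.

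Conversely, take any member of $\mathcal C$, fix its inputs outside one block, and keep only the corresponding block of outputs. The result is again nonexpansive, respectively monotone. By Fubini's theorem,
$$\operatorname{dist}(\hat K,\mathcal C)\ge\sqrt t\,\operatorname{dist}(K,\mathcal C).$$
Under $\mathcal D_{\rm no}$, with probability $1-o(1)$, this exceeds $\sqrt t\,b^{-18}\ge\sqrt d\,b^{-20}\ge\varepsilon$.

A tester with $q$ queries, applied to $\hat K$, thus has acceptance probabilities that differ by at least $1/3-o(1)$ under the two distributions. It can be simulated with $tq\le dq$ queries to $F$. Proposition 8 forces $dq>e^{\beta k/5}$, which proves the claim. ∎

**Corollary 10.** *Let $\mathcal C\in\{\mathcal N,\mathcal M\}$. As $d\to\infty$,*
$$e^{\Omega(d)}\le Q_{\mathcal C}(n,m,2,d^{-20})\le e^{O(d\log d)}.$$
*Moreover, there are smooth $2$-Lipschitz maps $F_1,F_2:\mathbb R^d\to\mathbb R^d$ with*
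$$\operatorname{dist}(F_1,\mathcal C)>d^{-20},\qquad P_{\mathcal C}(F_1)\le e^{-\Omega(d)},$$
$$\operatorname{dist}(F_2,\mathcal C)>1,\qquad P_{\mathcal C}(F_2)\le e^{-\Omega(d^{1/40})}.$$

*Proof.* The first statement combines Theorems 1 and 2.

For the second, suppose that all $2$-Lipschitz maps at distance greater than $\varepsilon$ have penalty at least $\delta$. Then the Jacobian test with $\lceil4/\delta\rceil$ points is a tester, by Section 3.4. Theorem 2 with $\varepsilon=d^{-20}$ and with $\varepsilon=1$ therefore yields Lipschitz maps with the stated bounds.

Finally, mollify these maps. This preserves the Lipschitz bound. As the radius of the mollifier tends to zero, the maps converge uniformly and their Jacobians converge almost everywhere. Hence both the distance and the penalty converge. ∎

## 5 Conclusion

A Jacobian check at random points does certify that a Lipschitz map is close to a nonexpansive or monotone one. At inverse polynomial accuracy, the number of points it needs is exponential in the smaller of the input and output dimensions, up to a logarithmic factor in the exponent. No adaptive choice of points and no use of higher derivatives removes this dependence. This separates scalar critics, for which the sample size is independent of the dimension, from denoisers and learned operators, whose output dimension equals their input dimension. A polynomial guarantee for the latter has to use more than local evaluations and an a priori Lipschitz bound, for example the weights or the architecture.

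Three questions remain open. The first is to close the logarithmic gap in the exponent. The second concerns constant $\varepsilon$, where our lower bound is only stretched exponential; we did not optimize the exponent $1/20$. The third concerns a relaxed constraint. The violations we exhibit stretch distances by a factor of $1+d^{-O(1)}$, so our argument does not decide whether polynomially many queries can distinguish nonexpansive maps from maps that are far from every $C$-Lipschitz map, for a constant $C>1$.
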